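# A SHORT PROOF OF THE LEPSKI–SPOKOINY THEOREM ON OPTIMAL POINTWISE BANDWIDTH SELECTION

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G07; Secondary 62G20.

*Key words and phrases.* Pointwise adaptation, bandwidth selection, exact constant, oracle inequality.

**Abstract.** We consider the choice of a bandwidth for estimating a function at a point in Gaussian white noise. Lepski and Spokoiny proved that a data-driven bandwidth attains the accuracy of an "ideal" one, with the exact constant.

We derive this theorem from one pathwise inequality, whose only random ingredient is a maximum of standard normal variables. Their correlations play no role, so one of the conditions on the kernel disappears. The argument also gives a nonasymptotic oracle inequality with leading constant tending to one.

The matching lower bound is proved under the two-sided kernel condition that its original proof uses. We show that this condition is necessary.

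## 1. Introduction

The best bandwidth of a kernel estimator depends on the smoothness of the unknown function, so it has to be chosen from the data. For estimation at one point this choice costs a logarithmic factor, see Lepski (1990) and Brown and Low (1996).

Lepski and Spokoiny (1997), cited below as LS, found the cost exactly. They attach to each function $f$ an "ideal" bandwidth $h_f$ and an accuracy $r(h_f)$. Their main result, Theorem 2.1, provides a bandwidth selector whose maximal risk, normalized by $r(h_f)$, tends to one. Their Theorem 2.2 is the corresponding lower bound for arbitrary estimators. Our references to LS are to the preprint of October 1994; the journal version may be worded differently.

The proof in LS decomposes the risk according to the selected bandwidth, truncates the noise at a separate level for each bandwidth, and estimates four resulting terms with the help of four lemmas. Selectors of the same type give exact constants in other settings, see Tsybakov (1998) and Klemelä and Tsybakov (2001).

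Shorter arguments are known for selectors that minimize a criterion made of pairwise comparisons and a penalty. We refer to Birgé (2001), Laurent, Ludeña and Prieur (2008) and Goldenshluger and Lepski (2011), and to Mathé (2006) for a deterministic treatment of Lepski's rule. These oracle inequalities lose a constant factor, so they do not give the theorem of LS. Spokoiny and Willrich (2015) bound the distance to another oracle, defined by pairwise biases of the order of the standard deviations.

Our criterion is closest to that of Laurent, Ludeña and Prieur, who separate the comparison threshold from the penalty; see also Lacour and Massart (2016). The new point is to make the penalty *negligible* compared with the threshold. The minimum of the criterion is then negligible compared with $r(h_f)$, and crude estimates no longer damage the constant. There is no decomposition over the selected bandwidth, no bandwidth-dependent truncation and no covariance calculation.

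The grid, the threshold and the use of an auxiliary small bandwidth are taken from LS. The first step of Lemma 4.1 is the usual triangle inequality of Lepski's method. The proof of the lower bound condenses the two-point argument of Lepski (1990) and LS.

Section 2 states the results and defines the selector. Section 3 comments on extensions. All proofs are in Section 4. The upper bound, which is what Section 5.1 of LS establishes, is proved entirely in Section 4.1.

## 2. Optimal Bandwidth Selection

**2.1. Model.** We observe
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],$$
where $W$ is a standard Wiener process and $f$ is a square integrable function. The target is $f(t_0)$ for a fixed $t_0\in(0,1)$.

Fix $p\ge1$. We write $\|V\|_p=(E|V|^p)^{1/p}$ for random variables and $\|\cdot\|$ for the $L_2$-norm of functions. The letter $C$ denotes constants depending only on $p$, and $Z$ is a standard normal variable. Limits are taken as $\varepsilon\to0$.

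**2.2. Kernel.** The standing conditions (K1)–(K5) of LS say that $K$ is symmetric and compactly supported, with
$$\int K=1,\qquad \|K\|<\infty,\qquad K(0)>\|K\|^2 .$$
Put $\rho(c)=\int K(u)K(cu)\,du$. For their upper and lower bounds respectively, LS also assume

(K6) $\ \sup_{0<c\le1}\int|K(u)-cK(cu)|^2\,du=\|K\|^2$;

(K7) $\ \inf_{0<c\le1}\rho(c)=\|K\|^2$.

**2.3. Bandwidth Selection Problem. "Ideal" Bandwidth.** The bandwidth ranges over $[h_\varepsilon,h_\varepsilon^*]$, where $h_\varepsilon/h_\varepsilon^*\to0$. As in LS, the support of $K((\cdot-t_0)/h)$ lies in $[0,1]$ for $h\le h_\varepsilon^*$. The kernel estimator
$$\tilde f_h=\frac1h\int K\Big(\frac{t-t_0}h\Big)\,dX(t)$$
is normal, with mean and standard deviation
$$\mathcal K_hf=\int K(u)f(t_0+hu)\,du,\qquad \sigma(h)=\frac{\varepsilon\|K\|}{\sqrt h}.$$
Set $d=\sqrt{p\ln(h_\varepsilon^*/h_\varepsilon)}$. Then $d\to\infty$, and we assume $d\ge1$. By this definition,
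$$\sigma(h_\varepsilon)^p\,e^{-d^2/2}=\sigma(h_\varepsilon^*)^p. \tag{2.1}$$
Define
$$\Delta_f(h)=\sup_{0<\eta\le h}|\mathcal K_\eta f-f(t_0)|,$$
$$b(h)=\Big(\frac{K(0)}{\|K\|^2}-1\Big)d\,\sigma(h),\qquad r(h)=b(h)+d\,\sigma(h).$$
The "ideal" bandwidth and the function class of LS are
$$h_f=\sup\{h\le h_\varepsilon^*:\Delta_f(h)\le b(h)\},\qquad \mathcal F_\varepsilon=\{f:h_f\ge h_\varepsilon\}.$$
Dilations act continuously on $L_2$, so $\mathcal K_\eta f$ is continuous in $\eta>0$. Hence taking the supremum over $\eta<h$ gives the same $\Delta_f$, and $\Delta_f$ is left-continuous. In particular,
$$\Delta_f(h_f)\le b(h_f),\qquad f\in\mathcal F_\varepsilon. \tag{2.2}$$

**2.4. Main Results. 1. Uniform optimality.** The first result contains Theorem 2.1 of LS.

**Theorem 2.1.** *Let $K$ satisfy (K1)–(K5), and let $\hat h$ be the data-driven bandwidth of Section 2.6. For every $f$ and every $h\in[h_\varepsilon,h_\varepsilon^*]$,*
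$$\|\tilde f_{\hat h}-f(t_0)\|_p\le\big(1+Cd^{-1/3}\big)\big(\Delta_f(h)+d\,\sigma(h)\big). \tag{2.3}$$
*Moreover,*
$$\sup_{f\in\mathcal F_\varepsilon}E\left|\frac{\tilde f_{\hat h}-f(t_0)}{r(h_f)}\right|^p=1+o(1). \tag{2.4}$$
*If (K6) also holds, both statements are true for the selector of LS as well.*

*Remark 2.1.* LS state (2.4) under (K6), and their Section 5.1 proves the inequality "$\le$". We prove both inequalities, without (K6) or (K7).

The lower bound involves the following two-sided form of (K7):

(K7′) $\ |K(0)-\rho(c)|\le K(0)-\|K\|^2$ for all $0<c\le1$.

**Theorem 2.2.** *Let $K$ satisfy (K1)–(K5).*

*(i) Under (K7′) there are functions $f_0,f_1$, depending on $\varepsilon$, with $h_{f_0}=h_\varepsilon^*$ and $h_{f_1}\ge h_\varepsilon$, such that*
$$\inf_T\max_{f\in\{f_0,f_1\}}E\left|\frac{T-f(t_0)}{r(h_f)}\right|^p\ge1-o(1), \tag{2.5}$$
*where the infimum is over all estimators.*

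*(ii) If (K7′) fails, there is $\gamma>0$ such that, for small $\varepsilon$, the left side of (2.5) is at most $(1-\gamma)^p$ for every pair with $h_{f_0}=h_\varepsilon^*$ and $h_{f_1}\ge h_\varepsilon$.*

*Remark 2.2.* Theorem 2.2 of LS is printed with (K7), but their estimate of the bias of $f_1$ uses (K7′). Part (ii) and the example in Section 2.7 show that the printed hypothesis is insufficient. Part (i) covers every kernel for which the conclusion is true.

**2.5. Main Results. 2. Adaptive optimality.** The same argument allows $d$ to be replaced by the smaller factor
$$d(h)=\sqrt{\max\{1,\ p\ln(h_\varepsilon^*/h)\}}.$$

**Theorem 2.3.** *Let $K$ satisfy (K1)–(K5). There is a data-driven bandwidth $\check h$ such that, for every $f$ and every $h\in[h_\varepsilon,h_\varepsilon^*]$,*
$$\|\tilde f_{\check h}-f(t_0)\|_p\le\big(1+Cd(h)^{-1/3}\big)\big(\Delta_f(h)+d(h)\sigma(h)\big).$$

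*Remark 2.3.* Define $b$, $r$ and $h_f$ with $d(h)$ in place of $d$, and take $h=h_f$. The normalized risk is then bounded on $\mathcal F_\varepsilon$, and it is at most $1+o(1)$ when $h_f/h_\varepsilon^*\to0$. These are the two conclusions of Theorem 2.3 of LS, obtained here for a different selector.

**2.6. Bandwidth Selector.** Let $h_1<\dots<h_N$ be the points $h_i=h_\varepsilon(1+1/d)^{i-1}$ lying in $[h_\varepsilon,h_\varepsilon^*]$. Since $\ln(1+1/d)\ge1/(2d)$, we have $N\le3d^3$. Put
$$Y_i=\tilde f_{h_i},\qquad \sigma_i=\sigma(h_i),\qquad a=d^{2/3},\qquad \tau=d+2a.$$
The criterion is
$$Q_i=\max\Big\{\sigma_i,\ \max_{j<i}\big(|Y_i-Y_j|-\tau\sigma_j\big)\Big\}, \tag{2.6}$$
with $Q_1=\sigma_1$. Let $\hat\imath$ be the first index minimizing $Q_i$, and set $\hat h=h_{\hat\imath}$.

In this notation, LS select the index
$$\tilde\imath=\max\{i:\ |Y_i-Y_j|\le\tau\sigma_j\ \text{ for all } j<i\}.$$

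**2.7. Conditions on kernels.** Condition (K7′) reads $\|K\|^2\le\rho(c)\le2K(0)-\|K\|^2$. The left inequality is (K7). The right one is automatic when $0\le K\le K(0)$, because then $\rho(c)\le K(0)$.

It is not automatic in general. Let $56K(u)$ equal $8$, $10$ and $5$ on $|u|\le1$, $1<|u|\le2$ and $2<|u|\le4$ respectively, and let $K$ vanish elsewhere. Then $\int K=1$ and, in units of $56^{-2}$,
$$\|K\|^2=428,\qquad K(0)=448,$$
$$\rho(c)=428+60(1/c-1)\ \text{ for } \tfrac12\le c\le1,\qquad \rho(c)\ge448\ \text{ for } c\le\tfrac12.$$
Thus (K1)–(K5) and (K7) hold. But $\rho(1/2)=488$ exceeds $2K(0)-\|K\|^2=468$.

## 3. Further Developments

**3.1. Nested Kernels.** The proof of (2.3) uses only the marginal laws of the $Y_i$, so the kernel may depend on $h$. Suppose that the kernels $K_h$ have a common compact support, that $h\mapsto K_h$ is continuous in $L_2$, and that $\sigma(h)=\varepsilon\|K_h\|/\sqrt h$ is strictly decreasing. Define $d$ by (2.1), and the grid by $h_1=h_\varepsilon$ and $\sigma_i^2/\sigma_{i+1}^2=1+1/d$. The proof then applies unchanged, with no analogue of (K6).

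**3.2. Hölder type constraints.** LS apply their bandwidth theorem to Hölder classes by solving an optimal recovery problem for the kernels. That analytic step is separate from the selection argument, and we do not revisit it.

## 4. Proofs

Write $\theta=f(t_0)$ and $Y_i=m_i+\sigma_iZ_i$, where $m_i=\mathcal K_{h_i}f$ and each $Z_i$ is standard normal.

**4.1. Proof of Theorem 2.1: the upper bound.** Fix $f$ and $h$ with $B=\Delta_f(h)$ finite. Let $k$ be the last index with $h_k\le h$, so that $|m_j-\theta|\le B$ for $j\le k$. Put
$$M=\max\{1,|Z_1|,\dots,|Z_N|\},\qquad s=\sigma_k+2B/a .$$

**Lemma 4.1.** *For every realization of the noise,*
$$|Y_{\hat\imath}-\theta|\le B+\tau\sigma_k+2M^2s+\sigma_1M\,\mathbf 1(M>d+a). \tag{4.1}$$

*Proof.* First, every index $i$ satisfies
$$|Y_i-\theta|\le B+\tau\sigma_k+M(\sigma_k+Q_i). \tag{4.2}$$
For $i\le k$ the left side is at most $B+M\sigma_i\le B+MQ_i$. For $i>k$, add the bounds $|Y_i-Y_k|\le\tau\sigma_k+Q_i$ and $|Y_k-\theta|\le B+M\sigma_k$.

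It remains to bound $Q_{\hat\imath}$. If $M>d+a$, use $Q_{\hat\imath}\le Q_1=\sigma_1$. If $M\le d+a$, let $l$ be the first index with $\sigma_l\le s$. Then $l\le k$, and for $j<l$ we have $a\sigma_j>2B$, whence
$$|Y_l-Y_j|-\tau\sigma_j\le2B+M\sigma_l-a\sigma_j\le Ms .$$
So $Q_{\hat\imath}\le Q_l\le Ms$. Inserting these two bounds in (4.2) gives (4.1). □

We now take $L_p$-norms in (4.1). Bounding a maximum by a sum and using $N\le3d^3$, we get
$$\|M^2\|_p\le\big(EM^{18p}\big)^{1/(9p)}\le\big(1+N\,E|Z|^{18p}\big)^{1/(9p)}\le Cd^{1/3}. \tag{4.3}$$
The normal density satisfies $\varphi(x+u)=\varphi(u)e^{-x^2/2-xu}$. Hence, for $x\ge1$ and $y,n\ge0$,
$$E|Z|^n\mathbf 1(|Z|>x+y)=2\int_y^\infty(x+u)^n\varphi(x+u)\,du\le x^ne^{-x^2/2-xy}\,E(1+|Z|)^n. \tag{4.4}$$
By (4.4) and (2.1), the $p$-th moment of the last term of (4.1) is at most
$$\sigma_1^p\,N\,E|Z|^p\mathbf 1(|Z|>d+a)\le C\sigma(h_\varepsilon^*)^p\,d^{p+3}e^{-ad}\le C\sigma_k^p. \tag{4.5}$$
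Since $a=d^{2/3}$, it follows that
$$\|Y_{\hat\imath}-\theta\|_p\le B+(d+2a)\sigma_k+Cd^{1/3}\Big(\sigma_k+\frac{2B}a\Big)\le\big(1+Cd^{-1/3}\big)(B+d\sigma_k).$$
As $\sigma_k\le(1+1/d)^{1/2}\sigma(h)$, this proves (2.3). Taking $h=h_f$ and using (2.2) gives "$\le$" in (2.4). □

**4.2. Proof of Theorem 2.1: the remaining assertions.**

*Equality in (2.4).* We construct $f\in\mathcal F_\varepsilon$ with
$$\theta=0,\qquad m_1=b(h_1),\qquad m_2=\dots=m_N=r(h_1).$$
Let $u_0$ be the least number such that $K=0$ almost everywhere outside $[-u_0,u_0]$. Since $\int K=1$, we have $\int K(u)|u|^\beta du\neq0$ for some small $\beta>0$. On $|t-t_0|\le u_0h_1$ let $f$ be the multiple of $|t-t_0|^\beta$ for which
$$\mathcal K_\eta f=b(h_1)(\eta/h_1)^\beta,\qquad \eta\le h_1.$$
This ensures $h_f\ge h_1=h_\varepsilon$.

For $i=2,\dots,N$ in turn, let $f$ be a multiple of $K((t-t_0)/h_i)$ on $u_0h_{i-1}<|t-t_0|\le u_0h_i$. This leaves $m_1,\dots,m_{i-1}$ unchanged. The function $K((t-t_0)/h_i)$ has positive $L_2$-norm on this set, so the multiple can be chosen to give $m_i=r(h_1)$. Put $f=0$ elsewhere.

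Now $|m_i-m_j|\le d\sigma_j$ for all $j<i$. On the event $\{M\le a\}$ we therefore have $|Y_i-Y_j|\le\tau\sigma_j$ for all $j<i$. So $Q_i=\sigma_i$ for all $i$, and $\hat\imath=\tilde\imath=N$. On this event, for small $\varepsilon$,
$$|Y_N-\theta|\ge r(h_1)-a\sigma_1\ge(1-a/d)\,r(h_f).$$
By (4.3), $P(M\le a)\to1$. This gives "$\ge$" in (2.4) for both selectors.

*The upper bound for the selector of LS.* Under (K6), the centered normal variables $(\sigma_iZ_i-\sigma_jZ_j)/\sigma_j$, $j<i$, have variance at most one. Include their absolute values in the maximum $M$.

We always have $Q_{\tilde\imath}=\sigma_{\tilde\imath}\le\sigma_1$. If $M\le d+a$, the index $l$ from the proof of Lemma 4.1 satisfies
$$|Y_l-Y_j|\le2B+(d+a)\sigma_j\le\tau\sigma_j,\qquad j<l.$$
Then $\tilde\imath\ge l$, and so $Q_{\tilde\imath}\le s$. By (4.2), inequality (4.1) holds for $\tilde\imath$.

The maximum now involves at most $N^2$ variables. Thus (4.3) holds on using the moment of order $36p$, and (4.5) holds with $d^{p+6}$ in place of $d^{p+3}$. The rest is unchanged. □

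**4.3. Proof of Theorem 2.2.** For $f_0\neq f_1$ in $L_2$, let $P_0,P_1$ be the corresponding laws of $X$, and put
$$g=f_1-f_0,\qquad q=\frac{\|g\|}\varepsilon,\qquad \zeta=\frac1{\varepsilon\|g\|}\int g\,(dX-f_0\,dt).$$
Then $\zeta$ is $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(q,1)$ under $P_1$. The Cameron–Martin formula gives $dP_1/dP_0=e^{q\zeta-q^2/2}$.

(i) Let $\varepsilon$ be so small that $d-2a>1$. Take
$$f_0=0,\qquad f_1(t)=\Big(1-\frac{2a}d\Big)\frac{r(h_\varepsilon)}{K(0)}\,K\Big(\frac{t-t_0}{h_\varepsilon}\Big).$$
Then $h_{f_0}=h_\varepsilon^*$ and $q=d-2a$. Also $h_{f_1}\ge h_\varepsilon$, because by (K7′)
$$|\mathcal K_{ch_\varepsilon}f_1-f_1(t_0)|\le\frac{r(h_\varepsilon)}{K(0)}\,|\rho(c)-K(0)|\le b(h_\varepsilon),\qquad 0<c\le1 .$$

We may assume that the normalized risk of $T$ at $f_0$ is at most one. Put $A=\{|T|\ge r(h_\varepsilon)/d\}$. Markov's inequality and (2.1) give $P_0(A)\le d^pe^{-d^2/2}$. On $\{\zeta\le d-a\}$ the likelihood ratio is at most $e^{d^2/2-ad}$. Hence
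$$P_1(A)\le P(Z>a)+d^pe^{-ad}\to0 .$$
Outside $A$ we have $|T-f_1(t_0)|\ge\big(1-(2a+1)/d\big)\,r(h_\varepsilon)$. Since $r(h_\varepsilon)\ge r(h_{f_1})$, this proves (2.5).

(ii) Let (K7′) fail at $c$, and put $\kappa=1-\|K\|^2/K(0)$, so that $b=\kappa r$. Consider the constraints
$$\Big|\int K(u)G(u)\,du-1\Big|\le\frac\kappa{1-\gamma},\qquad \Big|\int K(u)G(cu)\,du-1\Big|\le\frac\kappa{1-\gamma} \tag{4.6}$$
on $G\in L_2(\mathbb R)$. For some $\gamma\in(0,1/5]$ they imply
$$\|G\|\ge(1+3\gamma)\|K\|/K(0). \tag{4.7}$$
Otherwise a weak limit as $\gamma\to0$ would satisfy (4.6) with $\gamma=0$ and have norm at most $\|K\|/K(0)$. By Cauchy–Schwarz, the first constraint forces this limit to be $K/K(0)$, which violates the second. Fix such a $\gamma$.

Given a pair $f_0,f_1$, extended by zero outside $[0,1]$, write
$$\theta_i=f_i(t_0),\qquad r_i=r(h_{f_i}),\qquad D=\theta_1-\theta_0,\qquad h=h_{f_1}.$$
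If $|D|\le(1-\gamma)(r_0+r_1)$, the constant estimator $(r_1\theta_0+r_0\theta_1)/(r_0+r_1)$ has both normalized risks at most $(1-\gamma)^p$.

Otherwise $G(u)=g(t_0+hu)/D$ satisfies (4.6), by (2.2). Then (4.7) gives
$$q=\frac{|D|\sqrt h\,\|G\|}\varepsilon\ge(1+3\gamma)\,d\,\frac{|D|}{r_1}.$$
In particular $|D|/r_1\le q$ and $(1-\gamma)q\ge\mu d$, where $\mu=(1-\gamma)^2(1+3\gamma)>1$.

Let $T=\theta_1$ if $\zeta>(1-\gamma)q$, and $T=\theta_0$ otherwise. By (2.1), $(r_1/r_0)^p\le e^{d^2/2}$. So the normalized risks of $T$ at $f_1$ and $f_0$ are at most
$$q^pe^{-\gamma^2q^2/2}\qquad\text{and}\qquad q^pe^{d^2/2-(1-\gamma)^2q^2/2}\le q^pe^{-(1-\mu^{-2})(1-\gamma)^2q^2/2}.$$
Since $q\ge d\to\infty$, both tend to zero uniformly over such pairs. □

**4.4. Proof of Theorem 2.3.** Let the grid $h_1<\dots<h_N$ now consist of $h_\varepsilon$ and of those points $h_\varepsilon^*e^{-\sqrt n/p}$, $n=0,1,\dots$, that exceed $h_\varepsilon$. Put
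$$d_i=d(h_i),\qquad w_i=d_i^{1/3},\qquad a_i=w_i^2,\qquad \tau_i=d_i+2a_i.$$
At the point with parameter $n$ we have $d_i^4=\max\{1,n\}$, so $\sum_id_i^{-5}\le C$. Let $\check h=h_{\check\imath}$, where $\check\imath$ is the first minimizer of
$$Q_i=\max\Big\{w_i\sigma_i,\ \max_{j<i}\big(|Y_i-Y_j|-\tau_j\sigma_j\big)\Big\}.$$
Take $B$ and $k$ as in Section 4.1, and set
$$M=\max\Big\{1,\max_i\frac{|Z_i|}{w_i}\Big\},\qquad s=w_k\sigma_k+\frac{2B}{w_k},\qquad V=\max_jw_j\sigma_j\mathbf 1(|Z_j|>d_j+a_j).$$

The proof of (4.2) gives $|Y_i-\theta|\le B+\tau_k\sigma_k+M(w_k\sigma_k+Q_i)$ for all $i$. Let $l$ be the first index such that $w_l\sigma_l\le s$ or $|Z_l|>d_l+a_l$. Then $l\le k$. For $j<l$ we have $|Z_j|\le d_j+a_j$ and $a_j\sigma_j>w_ks\ge2B$. As in Lemma 4.1, $Q_l\le Mw_l\sigma_l\le M(s+V)$. Therefore
$$|Y_{\check\imath}-\theta|\le B+\tau_k\sigma_k+2M^2s+M^2V. \tag{4.8}$$

Here $EM^{15p}\le1+C\sum_id_i^{-5}\le C$. To bound the last term, fix $j$ and define $M_j$ like $M$, with $Z_i-E(Z_iZ_j)Z_j$ in place of $Z_i$. These normal variables have variance at most one and are jointly independent of $Z_j$. Hence $M_j$ is independent of $Z_j$, $EM_j^{15p}\le C$, and $M\le M_j+|Z_j|$. By (4.4) and the bound $\sigma_j^pe^{-d_j^2/2}\le\sigma(h_\varepsilon^*)^p$,
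$$E(M^2V)^p\le C\sum_j(w_j\sigma_j)^p\,E|Z|^{2p}\mathbf 1(|Z|>d_j+a_j)\le C\sigma(h_\varepsilon^*)^p\sum_jd_j^{3p}e^{-a_jd_j}\le C\sigma_k^p .$$
Thus (4.8) yields
$$\|Y_{\check\imath}-\theta\|_p\le\big(1+Cd_k^{-1/3}\big)(B+d_k\sigma_k).$$

If $h=h_\varepsilon^*$, then $h_k=h$ and we are done. Otherwise choose $n\ge1$ with $\sqrt{n-1}<p\ln(h_\varepsilon^*/h)\le\sqrt n$. Then
$$0\le p\ln(h/h_k)\le\sqrt n-\sqrt{n-1}\le n^{-1/2}\le d(h)^{-2}.$$
Hence $d_k\ge d(h)$ and $d_k\sigma_k\le\big(1+Cd(h)^{-2}\big)d(h)\sigma(h)$, which completes the proof. □
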